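\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Ck{\mathcal{C}_k}
\def\Bk{\mathcal{B}_k}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\def\cJ{\mathcal{J}}
\def\sH{\mathsf{H}}

\title{The Hamilton--Jacobi conjecture for bipartite spin glasses:\\
a counterexample, and the meaning of the viscosity solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bipartite spin glasses with two parties of equal size, Gaussian couplings, independent spins taking finitely many real values, and the customary self-overlap correction. Mourrat conjectured that their free energy converges to the viscosity solution of a Hamilton--Jacobi equation, and proved one inequality. We show that the conjecture is false. The inequality is strict for a model of sparse spins, with three values in one party and two in the other, even with no auxiliary field.

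We also identify what the viscosity solution computes. For all finitely supported spin laws and at every temperature, it is the infimum of the free energies of the hierarchically modular networks that have the same spins and the same total coupling strength. The counterexample comes from an exact formula for the limit of sparse activity, in which two weakly coupled modules can have a lower free energy than the fully connected network.
\end{abstract}

\section{Introduction}\label{intro}

A Gaussian transformation turns a Hebbian neural network into a spin glass with two parties, each interacting only with the other. Restricted Boltzmann machines have this form from the outset. The covariance of such an interaction is the product of two overlaps. It is not convex, so the remainder in the interpolation of Guerra and Toninelli \cite{GT} has no evident sign.

Barra, Genovese and Guerra \cite{BGG} approached the analogical neural network by giving each party its own random field, in the spirit of Guerra's sum rules \cite{Gsum}. They found that the free energy streams with the correlation $\langle q_{12}p_{12}\rangle$ of the two overlaps. Neglecting fluctuations led them to a replica symmetric solution, selected by a minimax principle. They pointed to general bipartite systems and to broken replica symmetry as the next steps. Behind both lies one question: which solution of the streaming equation is the free energy?

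Mourrat \cite{M21,M23} proposed an answer. If the two random fields are arranged along a Ruelle cascade, the streaming equation closes into a Hamilton--Jacobi equation. He conjectured that, for independent bounded spins, the limit free energy is its \emph{viscosity} solution, and he proved that this solution is a lower bound. Chen and Xia \cite{CX1,CX2} developed the theory of the equation, and Chen and Mourrat \cite{CM} related the limit to its characteristics. The conjecture has been confirmed for centered $\pm1$ spins \cite{CIM}. The limit has also been identified for spherical spins \cite{CMs}, for $\pm1$ spins in external fields \cite{BM}, for the Hopfield model \cite{ABCHIM,CCM} and for general vector spins \cite{CHI}. The general formula of \cite{CHI} fixes the empirical distribution of the spins and involves a \emph{family} of solutions of Hamilton--Jacobi equations. For a nonconvex equation, an envelope of solutions need not be a viscosity solution, so such a formula does not by itself decide the conjecture.

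In this paper we decide it in its original setting of two parties of equal size with real spins. We prove three results, all for finitely supported spin laws and with the self-overlap correction used in \cite{M21}.

First, the viscosity solution always has a thermodynamic meaning (Theorem \ref{thm:hier}). Divide the network into modules, divide these into smaller modules, and so on, and share the coupling strength among the levels. The viscosity solution is exactly the infimum of the free energy over these architectures. Thus the conjecture holds for a given model if and only if no such architecture does better than the fully connected one.

Second, we compute the free energy of any modular network to leading order when the fraction of active neurons is small (Theorem \ref{thm:sparse}). The answer is a finite-dimensional minimum. For two identical parties of $\{0,1\}$ neurons it has a critical point at which the symmetry between the parties breaks spontaneously.

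Third, we perturb that critical point by splitting the active state of one party into two nearby values. Two phases then coexist, and two weakly coupled modules, one in each phase, have a strictly lower free energy than the fully connected network. Hence the conjecture is false (Theorem \ref{thm:main}). We know of no earlier counterexample.

The guiding analogy comes from the theory of nonconvex Hamilton--Jacobi equations. There the minimax and viscosity solutions may differ, and iterating the former over short times produces the latter; see Wei \cite{Wei} and Roos \cite{Roos}. Hierarchical networks play the role of that iteration. The difficulty in finding a counterexample is that the initial condition is not at our disposal: it must be the sum of the free energies of two single spins.

The plan is the following. Sec.~\ref{model} introduces the networks and the conjecture. Sec.~\ref{hier} identifies the viscosity solution. Sec.~\ref{sparse} treats sparse neurons, and Sec.~\ref{critical} studies the critical point and builds the counterexample. Sec.~\ref{outlook} collects some open questions.

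\section{Bipartite and modular networks}\label{model}

Let $\pi_1,\pi_2$ be probability measures with finite support in $[-1,1]$. A network has $M$ modules, each containing $n$ neurons of each party, and we put $N=Mn$. A configuration is $\omega=(\sigma,z)\in\R^N\times\R^N$, with a priori law $\pi=\pi_1^{\otimes N}\otimes\pi_2^{\otimes N}$. Given an $M\times M$ matrix $T$ with nonnegative entries and independent standard Gaussians $\xi_i^\mu$, set
\be
X(\omega)=\sum_{b,c=1}^M\sqrt{\frac{2T_{bc}}{n}}\sum_{i\in b,\ \mu\in c}\xi_i^\mu\sigma_iz_\mu,
\qquad V(\omega)=\frac12\,\E X(\omega)^2 .
\ee
With the sign and the self-overlap correction of \cite{M21}, the free energy is
\be\label{F}
F_n(T)=-\frac1N\,\E\log\sum_\omega\pi(\omega)\,e^{X(\omega)-V(\omega)} .
\ee
The usual, fully connected model is the case $M=1$, $T=t\ge0$.

Let $J_M$ be the $M\times M$ matrix with all entries equal to $1/M$. The classes $\cH_t$ of \emph{hierarchical matrices of strength $t$} are generated by three rules:
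\begin{itemize}
\item the $1\times1$ matrix $0$ belongs to $\cH_0$;
\item if $T,T'\in\cH_t$, then the direct sum $T\oplus T'$ belongs to $\cH_t$;
\item if $T\in\cH_t$ has size $M$ and $s\ge0$, then $T+sJ_M\in\cH_{t+s}$.
\end{itemize}
The second rule places two networks side by side. The third adds all-to-all couplings of variance $2s/N$. Every row and column of $T\in\cH_t$ sums to $t$, so each neuron has the same total coupling variance as in the fully connected model.

We now add the random fields. For $k$ a power of two, let $\Ck$ be the cone of all $x=(x_{a,j})$, with $a=1,2$ and $0\le j<k$, such that $0\le x_{a,0}\le\dots\le x_{a,k-1}$. We regard $x$ as a pair of step functions on $[0,1)$, so that $\Ck\subset\mathcal{C}_{2k}$. Norms and gradients in $x$ refer to the scalar product $x\cdot y=k^{-1}\sum_{a,j}x_{a,j}y_{a,j}$. Let $\Bk$ be the set of elements of $\Ck$ with entries at most $1$.

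Let $(w_\gamma)$, $\gamma\in\mathbb{N}^{k-1}$, be the Ruelle cascade with parameters $1/k,\dots,(k-1)/k$, and let $\gamma\wedge\gamma'$ be the length of the common prefix of $\gamma$ and $\gamma'$. Take independent centered Gaussian processes $\eta_i(\gamma)$ and $\tilde\eta_\mu(\gamma)$ with covariances $2x_{1,\gamma\wedge\gamma'}$ and $2x_{2,\gamma\wedge\gamma'}$. We define $F_n(T,x)$ by adding
$$
\sum_i\big(\eta_i(\gamma)\sigma_i-x_{1,k-1}\sigma_i^2\big)
+\sum_\mu\big(\tilde\eta_\mu(\gamma)z_\mu-x_{2,k-1}z_\mu^2\big)
$$
to the exponent in (\ref{F}), and summing over $\gamma$ with weights $w_\gamma$ inside the logarithm. Thus $F_n(T,0)=F_n(T)$. The symbol $\langle\cdot\rangle$ denotes the replicated Boltzmann average followed by $\E$. The overlaps are
$$
q_{12}=\frac1N\sum_i\sigma_i^1\sigma_i^2,\qquad
p_{12}=\frac1N\sum_\mu z_\mu^1z_\mu^2,\qquad
\ell_{12}=\gamma^1\wedge\gamma^2 .
$$

We use two standard facts about cascades \cite{Pbook,M21}. The first is the recursion for $-NF_n$. Start from the logarithm $Y_{k-1}$ of the partition function at one leaf, and put $Y_{j-1}=\frac kj\log\E_j\exp(\frac jkY_j)$, where $\E_j$ integrates the field increments of generation $j$. Then $-NF_n=\E Y_0$. In particular $F_n$ depends on $x$ only as a pair of step functions, $NF_n$ is additive over uncoupled systems, and $\psi(x):=F_n(0,x)$ does not depend on the size of the system.

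The second fact is that $\ell_{12}$ is uniform on $\{0,\dots,k-1\}$ under $\langle\cdot\rangle$, and that
\be\label{stream}
\partial_sF_n(T+sJ_M,x)=\langle q_{12}p_{12}\rangle,\quad
\nabla F_n=\big(\langle q_{12}|\ell_{12}=j\rangle,\langle p_{12}|\ell_{12}=j\rangle\big)_j\in\Bk .
\ee
The same Gaussian integration by parts gives
\be\label{lip}
|F_n(T,x)-F_n(T',x)|\le\frac1M\sum_{b,c}|T_{bc}-T'_{bc}| .
\ee

A \emph{type class} $\Omega$ is a nonempty subset of the support of $\pi$ obtained by prescribing the empirical distribution of each party in each module. We write $F_n(T,x;\Omega)$ when the sum over $\omega$ is restricted to $\Omega$. The recursion, (\ref{stream}) and (\ref{lip}) remain valid for it. On $\Omega$ the weight $\pi(\omega)$ and all the self-overlap corrections are constant. Moreover
\be\label{types}
F_n(T,x)=\min_\Omega F_n(T,x;\Omega)+o(1)\qquad(n\to\infty).
\ee
Indeed, subadditivity of $y\mapsto y^r$ for $r\le1$, used at each step of the recursion, gives $\max_\Omega e^{Y_0(\Omega)/k}\le e^{Y_0/k}\le\sum_\Omega e^{Y_0(\Omega)/k}$. There are polynomially many classes, and each $Y_0(\Omega)$ is a $C\sqrt N$-Lipschitz function of standard Gaussians. Gaussian concentration gives (\ref{types}).

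If the overlaps were determined by $\ell_{12}$, then (\ref{stream}) would close into
\be\label{HJ}
\partial_tu_k=\sH(\nabla u_k),\qquad u_k(0,\cdot)=\psi,\qquad
\sH(y)=\frac1k\sum_{j}y_{1,j}\,y_{2,j}\quad(y\in\Bk).
\ee
We recall from \cite{CX1,CX2} how this equation is understood. One extends $\sH$ outside $\Bk$ to a Lipschitz function that is nondecreasing for the order of the cone dual to $\Ck$. The choice of extension will play no role. A Lipschitz function $f$ on $[0,\infty)\times\Ck$ is a \emph{subsolution} if $\partial_t\phi\le\sH(\nabla\phi)$ at every local maximum of $f-\phi$ in $(0,\infty)\times\operatorname{int}\Ck$, for every smooth $\phi$. \emph{Supersolutions} are defined with minima and the opposite inequality. No boundary condition is needed: a subsolution $f$ and a supersolution $f'$ satisfy the comparison principle
\be\label{comp}
\sup_{t,x}\,(f-f')(t,x)=\sup_x\,(f-f')(0,x),
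\ee
and (\ref{HJ}) has a unique Lipschitz viscosity solution $u_k$, that is, a function with both properties. The limit $u=\lim_ku_k$ exists. It is the viscosity solution of the infinite-dimensional equation of \cite{M21,M23}.

Mourrat's bound is $\liminf_nF_n(t,x)\ge u(t,x)$, and his conjecture is
\be\label{conj}
\lim_{n\to\infty}F_n(t,x)=u(t,x).
\ee

\section{The Hamilton--Jacobi free energy}\label{hier}

We first show that on a type class the limit free energy is smooth and nearly solves (\ref{HJ}). We then combine type classes by placing them in different modules.

The use of type classes, and of the transitive action of permutations on them, is taken from the recent works \cite{BM,CHI}; see \cite[Sec.~1]{ABCHIM} for its history. We claim no novelty for the next two propositions, and prove them for completeness. The computation in the first is of the kind used for matrix-valued Pr\'ekopa inequalities \cite{Raufi,CE}.

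\begin{proposition}\label{prop:concave}
Let $X^0,X^1$ be independent centered Gaussian fields on a finite set $\Sigma$. Suppose that both laws are invariant under the same group, acting transitively on $\Sigma$. Then $\varphi(r)=\E\log\sum_\Sigma\exp(\sqrt{1-r}\,X^0+\sqrt r\,X^1)$ is concave on $[0,1]$.
\end{proposition}

\begin{proof}
Fix $r\in(0,1)$. Write the exponent as $\sum_jy_j\chi_j$, where the $\chi_j$ are functions on $\Sigma$ and each standard Gaussian $y_j$ belongs to one of the two fields. Its first two derivatives in $r$ are $A=\sum_jc_jy_j\chi_j$ and $-\sum_jc_j^2y_j\chi_j$, where $c_j$ is $-1/(2-2r)$ or $1/(2r)$.

Let $(f,f')$ be the covariance in the Boltzmann state at given $y$. It is a scalar product on $\R^\Sigma$ modulo constants. For functions of $y$ with values in this quotient, put $\|f\|^2=\E(f,f)$ and $\|\nabla f\|^2=\sum_j\|\partial_jf\|^2$. Integration by parts gives
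$$
\varphi''(r)=\|A\|^2-\sum_jc_j^2\|\chi_j\|^2=\|A\|^2-\|\nabla A\|^2 .
$$
Let a tilde denote centering in the Boltzmann state. The adjoint of $\partial_j$ is $\partial_j^*f=-\partial_jf+y_jf-\tilde\chi_j\tilde f$, and
$$
(\partial_l\partial_j^*-\partial_j^*\partial_l)f=\delta_{jl}f+(\chi_j,\chi_l)f+(f,\chi_l)\chi_j .
$$
Put $\mathcal{L}=\sum_j\partial_j^*\partial_j$. For smooth compactly supported $f$, with $f_j=\partial_jf$, we get
$$
\|\mathcal{L}f\|^2=\sum_{j,l}\|\partial_lf_j\|^2+\|\nabla f\|^2
+\E\sum_{j,l}\big[(\chi_j,\chi_l)(f_j,f_l)+(f_j,\chi_l)(\chi_j,f_l)\big].
$$
The last term equals $\frac12\langle(S_{12}+S_{21})^2\rangle$, where $S_{12}=\sum_j\tilde\chi_j(1)\tilde f_j(2)$ is a function of two replicas. Hence $\|\nabla f\|\le\|\mathcal{L}f\|$, and so $|\E(A,\mathcal{L}f)|\le\|\nabla A\|\,\|\mathcal{L}f\|$.

It remains to show that $A$ is in the closure of the range of $\mathcal{L}$, for then $\|A\|\le\|\nabla A\|$. Let $B$ have finite norm and be orthogonal to this range. Then $\mathcal{L}B=0$, and $B$ is smooth because $\mathcal{L}$ has principal part $-\Delta$. Testing against $\vartheta^2B$, with $\vartheta$ a scalar cutoff, gives $\|\vartheta\nabla B\|\le2\sup|\nabla\vartheta|\,\|B\|$. So $B$ does not depend on $y$. The linear form $B\mapsto\E(A,B)$ on $\R^\Sigma$ is invariant under the group and vanishes on constants. By transitivity it is zero, as required.
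\end{proof}

To avoid extracting subsequences we fix a nonprincipal ultrafilter $\cU$ on the values of $n$. Let $\cG_t$ be the set of all functions
$$
g(x)=\lim_\cU F_n(T,x;\Omega_n),
$$
where $T\in\cH_t$ and $(\Omega_n)$ is any sequence of type classes. At given $t$ and $x$ these numbers are uniformly bounded, by (\ref{stream}), (\ref{lip}) and the finiteness of the supports. To the data defining $g$ we attach the evolution
$$
G(s,x)=\lim_\cU F_n(T+sJ_M,x;\Omega_n).
$$
Thus $G(0,\cdot)=g$, $G(s,\cdot)\in\cG_{t+s}$ and $|G(s,\cdot)-g|\le s$.

\begin{proposition}\label{prop:sumrule}
Fix $k$. Each $G$ is Lipschitz on $[0,\infty)\times\Ck$ and $C^1$ in the interior, where
\be\label{approx}
|\partial_sG-\sH(\nabla G)|\le 2/k .
\ee
For each $x\in\operatorname{int}\Ck$ there is $C$ such that, for all $t$, all $g\in\cG_t$ and all $|e|\le1/C$,
\be\label{C11}
0\le g(x+e)-g(x)-\nabla g(x)\cdot e\le C|e|^2 .
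\ee
\end{proposition}

\begin{proof}
We start with convexity. Replace the cascade by the Boltzmann weights of a generalized random energy model on the $2^R$-ary tree of depth $k-1$, with independent Gaussian energies of variance $2R(k/j)^2\log2$ in generation $j$. The whole random exponent is now a Gaussian field on the product of $\Omega_n$ and the set of leaves. Its covariance is affine in $(s,x)$. It is invariant under permutations within each party of each module and under automorphisms of the tree, and these act transitively. The self-overlap corrections are affine in $(s,x)$ and constant on $\Omega_n$. By Proposition \ref{prop:concave}, the free energy is convex in $(s,x)$. As $R\to\infty$ the overlap array of these weights converges in law to that of the cascade \cite{BK}, and at fixed $n$ the free energy is a continuous function of this law \cite[Thm.~1.3]{Pbook}. So $F_n(T+sJ_M,x;\Omega_n)$ is convex in $(s,x)$.

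On the other hand, up to an affine term, this function is concave in the square roots of $s$ and of the increments $x_{a,j}-x_{a,j-1}$ (with $x_{a,-1}=0$), because the exponent is linear in them. Its first derivatives in $(s,x)$ are bounded. By the chain rule its Hessian is bounded above, locally in the interior, uniformly in $n$, $T$ and $\Omega_n$. For the Hessian in $x$ alone the bound is also uniform in $s\ge0$. Convexity and this semiconcavity pass to the limit. They give the $C^1$ property and (\ref{C11}).

For (\ref{approx}) we use synchronization, as in \cite[Sec.~5]{M21}. Fix an interior point $(s,x)$. Add to the exponent the perturbation of \cite{Pmulti}. This is a Gaussian field of variance $o(N)$, whose covariance is a positive combination of the kernels $(a_1q_{12}+a_2p_{12}+a_3\ell_{12}/k)^d$, with rational $a_i\in[0,1]$ and $d\ge1$. Its coefficients can be chosen, depending on $n$, so that the multi-species Ghirlanda--Guerra identities hold in the limit at $(s,x)$. By the synchronization theorem of \cite{Pmulti}, in that limit $q_{12}$, $p_{12}$ and $\ell_{12}/k$ are nondecreasing functions of their sum.

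The perturbation is a sum of independent contributions attached to the nodes of the tree. Hence $\ell_{12}$ stays uniform and (\ref{stream}) still holds. Given $\ell_{12}=j$, the limit of $q_{12}$ lies in an interval, and these $k$ intervals have disjoint interiors in $[-1,1]$. Since $|p_{12}|\le1$, the conditional covariance of $q_{12}$ and $p_{12}$ given $\ell_{12}$ has mean absolute value at most $2/k$ in the limit. By (\ref{stream}), the mean of this conditional covariance is $\partial_sF_n-\sH(\nabla F_n)$. Finally, the perturbed free energies converge to $G$ and are uniformly semiconcave near $(s,x)$. Since $G$ is differentiable there, their gradients converge to that of $G$. This gives (\ref{approx}).
\end{proof}

Now define
\be
U(t,x)=\inf_{g\in\cG_t}g(x)=\inf_{T\in\cH_t}\lim_\cU F_n(T,x),
\ee
where the second equality is (\ref{types}). We have $U(0,\cdot)=\psi$. A nonnegative multiple of a hierarchical matrix is hierarchical, so (\ref{stream}) and (\ref{lip}) show that $U$ is Lipschitz. We compare $U$ with $u_k$ on $\Ck$.

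\medskip\noindent\emph{Lower bound.}
We claim that $g\ge u_k(t,\cdot)-2t/k$ for every $g\in\cG_t$, and we follow the three rules that generate $\cH_t$. For $T=0$, restricting the sum raises the free energy, so $g\ge\psi$. For a direct sum, additivity shows that $g$ is the average of the functions of the two summands, weighted by their sizes. For the third rule, $G(s,x)+2s/k$ is a supersolution by (\ref{approx}). Comparing it with $u_k(t+s,x)$ through (\ref{comp}) gives $G(s,\cdot)\ge u_k(t+s,\cdot)-2(t+s)/k$. The claim follows, and $U\ge u_k-2t/k$.

\medskip\noindent\emph{Upper bound.}
We show that $U-2t/k$ is a subsolution. Let $\phi$ be smooth, and let $U-\phi$ have a local maximum, equal to zero, at an interior point $(t,x)$. Put $y=\nabla\phi(t,x)$. Take $s>0$ small and put $r=s^{2/3}$. Let $K$ be the closure of
$$
\{(g(x),\nabla g(x)):\ g\in\cG_{t-s}\}.
$$
Direct sums of repeated copies realize every convex combination with rational weights of elements of $\cG_{t-s}$. Therefore the compact set $K$ is \emph{convex}. This is the step that needs modules.

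For $|e|\le r$, the first inequality in (\ref{C11}) gives
$$
\min_{(a,b)\in K}\big[a+(b-y)\cdot e\big]\le U(t-s,x+e)-y\cdot e\le\phi(t-s,x)+Cr^2 .
$$
By the minimax theorem we may exchange the maximum over $e$ with the minimum over $K$. So there is $g\in\cG_{t-s}$ with
\be\label{choice}
g(x)+r\,|\nabla g(x)-y|\le\phi(t-s,x)+2Cr^2 .
\ee
Also $g(x)\ge U(t-s,x)\ge\phi(t-s,x)-O(s)$. Hence $|\nabla g(x)-y|=O(r+s/r)$, which tends to zero with $s$.

Let $G$ be the evolution of $g$. For $s'\le s$ we have $|G(s',\cdot)-g|\le s$, and (\ref{C11}) with $|e|=\sqrt s$ gives $|\nabla G(s',x)-\nabla g(x)|=O(\sqrt s)$. We integrate (\ref{approx}) and use (\ref{choice}) together with $r^2=o(s)$:
$$
\phi(t,x)=U(t,x)\le G(s,x)\le\phi(t-s,x)+s\,\big(\sH(y)+2/k\big)+o(s).
$$
Thus $\partial_t\phi(t,x)\le\sH(y)+2/k$, as claimed. By (\ref{comp}), $U\le u_k+2t/k$.

\medskip
Letting $k\to\infty$ gives $U=u$, for every ultrafilter. A lower limit is the infimum of the limits along all nonprincipal ultrafilters, so we have proved the following.

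\begin{theorem}\label{thm:hier}
Let $\pi_1,\pi_2$ have finite support in $[-1,1]$. For every $t\ge0$ and every $x\in\bigcup_k\Ck$,
\be
u(t,x)=\inf_{T\in\cH_t}\ \liminf_{n\to\infty}F_n(T,x).
\ee
\end{theorem}

\begin{remark}
The choice $M=1$ recovers Mourrat's bound. The limit of $F_n(t,x)$ is known to exist \cite{CHI}, a fact that our proofs do not use. So (\ref{conj}) holds exactly when the fully connected network is optimal among the hierarchical ones.
\end{remark}

\section{Free energy of sparse neurons}\label{sparse}

From now on $x=0$. Let $\nu_1,\nu_2$ be nonzero finite measures with finite support in $[-1,1]\setminus\{0\}$, of masses $|\nu_a|$. Let $\Theta$ be an $M\times M$ matrix with nonnegative entries. For small $\eps>0$ we take
\be\label{scaling}
\pi_a=(1-\eps|\nu_a|)\,\delta_0+\eps\nu_a,\qquad T=\frac L\eps\,\Theta,\qquad L=\log\frac1\eps .
\ee
A neuron is \emph{active} if its value is not zero. An \emph{activity} is a family $m=(m_{a,b}(v))$ of nonnegative numbers, indexed by a party $a$, a module $b$ and a value $v\in\operatorname{supp}\nu_a$. A type class has activity $m$ if $\eps n\,m_{a,b}(v)$ neurons of party $a$ in module $b$ take the value $v$. Let $|m|$ be the sum of the entries of $m$, put $\rho_{a,b}=\sum_vv^2m_{a,b}(v)$, and define
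\begin{align}
I(m)&=\sum_{a,b,v}\Big(m_{a,b}(v)\log\frac{m_{a,b}(v)}{\nu_a(v)}-m_{a,b}(v)+\nu_a(v)\Big),\\
\mathcal{E}(m)&=\sum_{b,c}\Theta_{bc}\,\rho_{1,b}\,\rho_{2,c},\qquad
\Delta_\Theta(m)=\mathcal{E}(m)-|m| .
\end{align}
On a class of activity $m$ we have $V=\eps nL\,\mathcal{E}(m)$, while the entropy is close to $\eps nL|m|$. So $\Delta_\Theta(m)>0$ is the freezing condition of the random energy model \cite{Derrida}. Related thresholds occur in sparse inference \cite{NWZ}.

We call $m$ \emph{admissible} if $\Delta_\Theta(m')\le0$ whenever $0\le m'\le m$. For a set $B$ of indices $(a,b,v)$, let $m^B$ be $m$ with the entries outside $B$ set to zero. Since $\Delta_\Theta$ is affine in each entry, $m$ is admissible if and only if $\Delta_\Theta(m^B)\le0$ for all $B$. Set
\be\label{Gamma}
\Gamma(\Theta)=\frac1M\min\{I(m):\ m\text{ admissible}\}.
\ee

Let $\Omega$ be a class of activity $m$. Its contribution to the partition function is $\pi(\Omega)Z$, where
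$$
Z=\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{X(\omega)-V},\qquad\E Z=1 .
$$
The usual bound by relative entropies, together with $y\log(y/y')\ge y-y'$ for the atom at zero, gives $\log\pi(\Omega)\le-\eps nI(m)$. For bounded $m$, Stirling's formula gives
\be\label{stirling}
\log\pi(\Omega)=-\eps n\,\big(I(m)+O(\eps)\big)+O(\log n).
\ee

\medskip\noindent\emph{Lower bound.}
Fix $B$. Let $\omega^B$ be obtained from $\omega$ by setting to zero the neurons whose index is not in $B$. The uniform measure on $\Omega$ is mapped to the uniform measure on a set $\Omega^B$. On that set $V$ equals $V^B=\eps nL\,\mathcal{E}(m^B)$. The variables $X(\omega^B)$ and $X(\omega)-X(\omega^B)$ involve disjoint sets of couplings. Hence
$$
Z=\frac1{|\Omega^B|}\sum_{\omega'\in\Omega^B}e^{X(\omega')-V^B}Z_{\omega'},
$$
where $Z_{\omega'}$ has mean one and is independent of $X(\omega')$. For $0<r\le1$, subadditivity and Jensen's inequality give
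$$
\E\log Z\le\frac1r\log\E Z^r\le\frac{1-r}r\log|\Omega^B|-(1-r)V^B .
$$
From $\binom nj\le(en/j)^j$ we get $\log|\Omega^B|\le\eps n(L|m^B|+C)$, where $C$ is the number of indices. Therefore, for all $B$ and $r$,
\be\label{lower}
\frac M\eps\,F_n(T,0;\Omega)\ge I(m)+(1-r)L\Big(\mathcal{E}(m^B)-\frac{|m^B|}r\Big)-C\,\frac{1-r}r .
\ee
The right side does not involve $n$. Consider a sequence $\eps\to0$, with arbitrary sizes and classes, along which the left side stays bounded. Taking $r=1$ shows that the activities stay bounded. Every limit point $m$ is admissible, since otherwise some $B$ and some fixed $r<1$ would make the right side diverge. Taking $r=1$ again and using (\ref{types}), we obtain
$$
\liminf_{\eps\to0}\ \liminf_{n\to\infty}\ \eps^{-1}F_n(T)\ge\Gamma(\Theta).
$$

\medskip\noindent\emph{Upper bound.}
Let $m$ be admissible and let $\delta\in(0,1)$. Take the class $\Omega$ with occupation numbers $\lfloor(1-\delta)\eps n\,m_{a,b}(v)\rfloor$. Constants below do not depend on $n$ or $\eps$. Write $\#\omega$ for the number of active neurons of $\omega$. Since $\mathcal{E}$ is quadratic, admissibility implies
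\be\label{slack}
V(\omega'')\le(1-\delta)L\,\#\omega''
\ee
for every $\omega''$ obtained from an element of $\Omega$ by setting some neurons to zero.

We first bound $\mathcal{K}=\E Z\log Z$. Fix $\omega^*\in\Omega$, and let $A$ be its set of active neurons in both parties, so that $|A|\le C\eps n$. By symmetry $\mathcal{K}=\E\,e^{X(\omega^*)-V}\log Z$. The density $e^{X(\omega^*)-V}$ shifts each $X(\omega)$ by $\E X(\omega)X(\omega^*)$. After this shift, apply Jensen's inequality to the couplings that do not have both ends in $A$. This yields
\be\label{planted}
\mathcal{K}\le\E\log\sum_{\omega'}P(\omega')\exp\Big(X(\omega')+\E X(\omega')X(\omega^*)-V(\omega')\Big).
\ee
Here $\omega'$ runs over the configurations vanishing outside $A$, and $P(\omega')$ is the probability that a uniform element of $\Omega$ agrees with $\omega'$ on $A$.

We need three estimates. Sampling without replacement gives $P(\omega')\le(C\eps)^{\#\omega'}$. Next, apply $2yy'-y^2\le y'^2$ to each pair of active neurons of $\omega'$, and then apply (\ref{slack}) to the restriction of $\omega^*$ to those neurons. This gives
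$$
\E X(\omega')X(\omega^*)-V(\omega')\le(1-\delta)L\,\#\omega' .
$$
Finally, $V(\omega')\le CL(\#\omega')^2/(\eps n)\le C_1L\,\#\omega'$.

Choose $r\in(0,1)$ with $rC_1\le\delta/2$. Since $\E e^{rX(\omega')}=e^{r^2V(\omega')}$, the $r$-th power of each term in (\ref{planted}) has mean at most $(C\eps^{\delta/2})^{r\#\omega'}$. Hence
$$
\mathcal{K}\le\frac1r\log\sum_{\omega'}(C\eps^{\delta/2})^{r\#\omega'}
\le\frac{|A|}r\log\big(1+C'\eps^{r\delta/2}\big)\le C''n\,\eps^{1+r\delta/2}.
$$
Now $\mathcal{K}\ge0$ is the relative entropy of the law with density $Z$, and $\log Z$ is a $\sqrt{2V}$-Lipschitz function of $\xi$. Gaussian concentration and the entropy inequality give $\E Z\log Z-\E\log Z\le2\sqrt{V\mathcal{K}}$. Consequently
$$
\E\log Z\ge-Cn\,\eps^{1+r\delta/4}\sqrt L ,
$$
which is negligible compared with $\eps n$. We combine this with (\ref{stirling}), and let $n\to\infty$, then $\eps\to0$, then $\delta\to0$. The two bounds match, and we have the next result.

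\begin{theorem}\label{thm:sparse}
In the sparse regime (\ref{scaling}), with $\nu_1,\nu_2$ and $\Theta$ fixed,
\be
\lim_{\eps\to0}\ \liminf_{n\to\infty}\frac{F_n(T)}\eps
=\lim_{\eps\to0}\ \limsup_{n\to\infty}\frac{F_n(T)}\eps=\Gamma(\Theta).
\ee
\end{theorem}

\section{Critical point and failure of the conjecture}\label{critical}

We now look for a hierarchical matrix $\Theta$ of strength $\tau$ with $\Gamma(\Theta)<\Gamma(\tau)$. We first locate a critical point of the fully connected model. We then find two coexisting phases near it, and finally place them in two modules.

Take $M=1$ and $\Theta=\tau$, so that $\Delta_\tau(m)=\tau\rho_1\rho_2-|m|$. Consider the family
\be\label{family}
\nu_1=\tfrac12(\delta_1+\delta_{1-\kappa}),\qquad\nu_2=e^h\delta_1,\qquad 0\le\kappa<1,\quad h\in\R .
\ee
We study the \emph{relaxed problem}, which is to minimize $I$ under the single constraint $\Delta_\tau(m)\le0$. At fixed $\theta=m_2(1)$ the constraint is linear in $m_1$. Put $\iota(\theta)=\theta\log\theta-\theta+1$. By Lagrange duality the minimum over $m_1$ is $\Psi_{\tau,\kappa}(\theta)-h\theta+e^h-1$, where
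\be\label{Psi}
\Psi_{\tau,\kappa}(\theta)=\iota(\theta)+\sup_{\lambda\ge0}
\Big[\int\big(1-e^{\lambda(1-\tau\theta v^2)}\big)\,d\nu_1(v)-\lambda\theta\Big].
\ee

Start with $\kappa=h=0$, that is, with two identical parties of $\{0,1\}$ neurons. Here the relaxed problem coincides with (\ref{Gamma}). If $(\tau-1)\theta\le1$, then $\Psi_{\tau,0}(\theta)=\iota(\theta)$. Otherwise $\Psi_{\tau,0}(\theta)=\iota(\theta)+\iota(\theta/r)$, with $r=\tau\theta-1$. The two pieces join in a $C^1$ way, and on the second one
\be\label{second}
\Psi_{\tau,0}''(\theta)=\frac\tau{r^3}\Big[r^2-r+1+2\log\Big(1+\frac1r\Big)-2\log\tau\Big].
\ee
The bracket is strictly convex in $r>0$. Its minimum is attained at $r=1$ and equals $2\log(\tau_c/\tau)$, where
$$
\tau_c=2\sqrt e .
$$
For $\tau\le\tau_c$ the function $\Psi_{\tau,0}$ is therefore strictly convex. The minimizer is unique, hence symmetric, and both activities equal $\min(1,2/\tau)$. For $\tau>\tau_c$ the only symmetric candidate is $\theta=2/\tau$, where $\Psi_{\tau,0}''<0$. So no minimizer is symmetric.

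\begin{remark}
For $\kappa=h=0$ and $\tau>\tau_c$, the symmetry between the parties is spontaneously broken. More precisely, there is $c>0$ such that, for all small $\eps$, the mean Boltzmann probability of $|\sum_i\sigma_i-\sum_\mu z_\mu|\le c\eps N$ tends to zero as $N\to\infty$. Indeed, for small $c$ the closed set $|m_1-m_2|\le c$ contains no minimizer. By (\ref{lower}) and Theorem \ref{thm:sparse}, the free energy restricted to it exceeds the full one by a positive multiple of $\eps$. Gaussian concentration gives the claim.
\end{remark}

The two broken phases are mirror images and have the same Lagrange multiplier. We need phases with different multipliers, and this is why we take $\kappa>0$.

\begin{proposition}\label{prop:coexist}
There are $\kappa\in(0,1)$, $h\in\R$ and $\tau>0$ for which (\ref{Gamma}), with $M=1$ and the measures (\ref{family}), has two minimizers $m',m''$ with positive entries and the following properties.
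\begin{itemize}
\item[(i)] Each satisfies $\Delta_\tau(m)=0$, and $\Delta_\tau(m^B)<0$ for every nonempty proper set of indices $B$.
\item[(ii)] They satisfy $\nabla I+\lambda\nabla\Delta_\tau=0$, with multipliers $\lambda'>\lambda''>0$, and
\be\label{sign}
(\lambda'-\lambda'')\,\rho_1'\rho_2'+\lambda''\,(\rho_1'-\rho_1'')(\rho_2'-\rho_2'')>0 .
\ee
\end{itemize}
\end{proposition}

\begin{proof}
We construct pairs of minimizers that merge. We then show that the first term of (\ref{sign}) is of first order in their distance, whereas the second is of second order.

\smallskip\noindent\emph{Step 1: a neighborhood of the critical point.}
Let $\theta_c=2/\tau_c=e^{-1/2}$. At $(\theta,\tau,\kappa)=(\theta_c,\tau_c,0)$ the supremum in (\ref{Psi}) is attained at $\lambda=1/2$, with nonzero second derivative. So there are a closed interval $\cJ$ around $\theta_c$ and a neighborhood $\mathcal{O}$ of $(\tau_c,0)$ such that, on $\cJ\times\mathcal{O}$, the optimal $\lambda$ is positive and both $\lambda$ and $\Psi$ are real analytic. The corresponding activity satisfies $\Delta_\tau(m)=0$.

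At the central point, keeping fractions $\beta_1\in\{0,\frac12,1\}$ and $\beta_2\in\{0,1\}$ of the two parties gives $\Delta_\tau=\theta_c(2\beta_1\beta_2-\beta_1-\beta_2)$. This is negative except at $(0,0)$ and $(1,1)$. Hence (i) holds for $\kappa>0$, provided $\cJ$ and $\mathcal{O}$ are small. In particular these activities are admissible, and any of them that solves the relaxed problem also solves (\ref{Gamma}).

The function $\Psi$ is jointly lower semicontinuous, is at least $\iota(\theta)$, and is continuous at the central point. Moreover $\theta_c$ is the only minimizer of $\Psi_{\tau_c,0}$. After shrinking $\mathcal{O}$, there is therefore $h_0>0$ such that all minimizers of $\Psi_{\tau,\kappa}(\theta)-h\theta$ lie in the interior of $\cJ$ whenever $(\tau,\kappa)\in\mathcal{O}$ and $|h|\le h_0$.

Suppose that $\Psi_{\tau,\kappa}$ is not convex on $\cJ$. Then some line, of slope $h$, supports it on $\cJ$ at two distinct points, and $\Psi_{\tau,\kappa}''\le0$ somewhere between them. The function $\Psi_{\tau_c,0}$ is strictly convex, and its second derivative vanishes only at $\theta_c$. So, as $(\tau,\kappa)\to(\tau_c,0)$, both points must tend to $\theta_c$, and $h$ must tend to $\Psi_{\tau_c,0}'(\theta_c)=0$. We shrink $\mathcal{O}$ so that $|h|\le h_0$ always holds and no $\Psi_{\tau,\kappa}$ is affine on $\cJ$. The two points then give two global minimizers for the parameters $(\tau,\kappa,h)$.

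\smallskip\noindent\emph{Step 2: merging minimizers.}
By (\ref{second}) we can choose $\tau_-<\tau_c<\tau_+$, and then a small $\kappa>0$, with the following properties: $[\tau_-,\tau_+]\times\{\kappa\}\subset\mathcal{O}$; $\Psi_{\tau_-,\kappa}''>0$ on $\cJ$; and $\Psi_{\tau_+,\kappa}$ is not convex on $\cJ$. This $\kappa$ is now fixed.

Let $\tau_*>\tau_-$ be the infimum of the values in $[\tau_-,\tau_+]$ at which convexity fails. On $\cJ$ the function $\Psi_{\tau_*,\kappa}$ is convex, analytic and not affine, so it is strictly convex. Take $\tau_j\downarrow\tau_*$ at which convexity fails. Step 1 provides $h_j$ and two distinct minimizers. Their distance tends to zero, by the strict convexity at $\tau_*$. Along a subsequence, $h_j$ converges and the two minimizers have a common limit.

\smallskip\noindent\emph{Step 3: the multipliers separate at first order.}
To each of these minimizers attach the point $\zeta=(y_1,y_2,\lambda)$, where $e^{y_1}=\lambda\tau\rho_2$ and $e^{y_2}=\lambda\tau\rho_1$. The Lagrange equations read
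\be\label{lagr}
m_a(v)=\nu_a(v)\exp(\lambda-e^{y_a}v^2).
\ee
So $m$ is a smooth function of $\zeta$, and distinct minimizers have distinct points. Define
$$
\Lambda_a(y)=\int\exp(-e^yv^2)\,d\nu_a(v),\qquad W_a=-\Lambda_a',\qquad Q=\frac{e^{y_1+y_2}}{\lambda\tau},
$$
$$
\Phi(\zeta)=|\nu_1|+|\nu_2|-e^\lambda\big(\Lambda_1(y_1)+\Lambda_2(y_2)\big)-Q .
$$
At the point attached to a minimizer, (\ref{lagr}) and $\Delta_\tau(m)=0$ give
\be\label{crit}
e^\lambda W_1=e^\lambda W_2=Q=\lambda\tau\rho_1\rho_2,\qquad e^\lambda(\Lambda_1+\Lambda_2)=|m|=Q/\lambda .
\ee
These equations say that $\nabla\Phi(\zeta)=0$. They also give
$$
I(m)=\lambda|m|-2Q-|m|+|\nu_1|+|\nu_2|=\Phi(\zeta).
$$

Thus, for the parameters $(\tau_j,h_j)$, the function $\Phi$ has two critical points $\zeta_j'\ne\zeta_j''$ with equal values, and they tend to a common limit $\zeta$. Passing to a subsequence, $(\zeta_j'-\zeta_j'')/|\zeta_j'-\zeta_j''|$ tends to a unit vector $d=(d_1,d_2,d_3)$. The derivative of $\Phi$ along the segment joining the two points vanishes at both ends and, by Rolle's theorem, at an interior point. So the third derivative vanishes somewhere on the segment. In the limit,
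\be\label{cusp}
\nabla^2\Phi(\zeta)\,d=0,\qquad\partial_d^3\Phi(\zeta)=0 .
\ee

Suppose that $d_3=0$. By (\ref{crit}), $\partial_\lambda\partial_{y_a}\Phi=Q(1+1/\lambda)$ for both values of $a$. Hence the last row of the first equation in (\ref{cusp}) forces $d_2=-d_1$. The function $Q$ is constant in this direction. The other two rows then give $W_1'(y_1)=W_2'(y_2)=0$, and the second equation gives $W_1''(y_1)=W_2''(y_2)$. Since $W_1(y_1)=W_2(y_2)$, the ratios $W_a''/W_a$ agree.

Let $S_a$ be the random variable $e^{y_a}v^2$ under the probability measure proportional to $v^2\exp(-e^{y_a}v^2)\,d\nu_a(v)$. Differentiation gives
$$
\frac{W_a'}{W_a}=\E(1-S_a),\qquad\frac{W_a''}{W_a}=\E\big[(1-S_a)^2-S_a\big].
$$
Therefore $\E S_a=1$ and $\operatorname{Var}S_1=\operatorname{Var}S_2$. But $S_2$ is constant, while $S_1$ takes two values because $\kappa>0$. This contradiction shows that $d_3\ne0$.

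Label the minimizers so that $\lambda_j'>\lambda_j''$. For large $j$ the first term of (\ref{sign}) is at least $c|\zeta_j'-\zeta_j''|$, with $c>0$. By (\ref{lagr}) the second term is $O(|\zeta_j'-\zeta_j''|^2)$. So (\ref{sign}) holds for large $j$.
\end{proof}

Fix parameters and minimizers as in Proposition \ref{prop:coexist}. For $0<s<1/2$ consider the two-module matrix
\be\label{two}
\Theta_s=\tau\begin{pmatrix}1-s&s\\ s&1-s\end{pmatrix}
=(1-2s)\tau\,\mathrm{Id}+2s\tau J_2\ \in\cH_\tau .
\ee
Write $P'=\rho_1'\rho_2'$, $P''=\rho_1''\rho_2''$ and $D=(\rho_1'-\rho_1'')(\rho_2'-\rho_2'')$. At either minimizer $m\cdot\nabla\Delta_\tau(m)=\tau\rho_1\rho_2>0$, so the gradient of $\Delta_\tau$ does not vanish. Given $\delta>0$, we can thus choose vectors $d',d''$ with
$$
\nabla\Delta_\tau(m')\cdot d'=\tau(P'-\delta),\qquad
\nabla\Delta_\tau(m'')\cdot d''=\tau(D-P').
$$
Let $m_s$ be the activity equal to $m'+sd'$ in the first module and to $m''+sd''$ in the second.

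We check that $m_s$ is admissible for $\Theta_s$ when $s$ is small. At $s=0$ the modules decouple. By (i), $\Delta_{\Theta_0}(m_0^B)$ is then strictly negative unless $B$ is a union of whole modules, and strict inequalities persist for small $s$. The empty set gives zero. In the three remaining cases $\Delta_{\Theta_s}(m_s^B)$ equals, up to $O(s^2)$,
$$
\begin{array}{ll}
s\tau(P'-\delta)-s\tau P'=-s\tau\delta&\text{for the first module},\\[2pt]
s\tau(D-P')-s\tau P''=-s\tau(\rho_1'\rho_2''+\rho_1''\rho_2')&\text{for the second module},\\[2pt]
s\tau(D-\delta)-s\tau D=-s\tau\delta&\text{for both modules}.
\end{array}
$$
All three are negative, so $m_s$ is admissible. By (ii) its cost is
$$
\frac12I(m_s)=\Gamma(\tau)-\frac{s\tau}2\Big[(\lambda'-\lambda'')P'+\lambda''D-\lambda'\delta\Big]+O(s^2).
$$
By (\ref{sign}) the bracket is positive for small $\delta$. Hence $\Gamma(\Theta_s)<\Gamma(\tau)$ for small $s>0$.

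Theorem \ref{thm:sparse} transfers this strict inequality to the two networks. Theorem \ref{thm:hier} places the viscosity solution below the modular one. We have reached our main result.

\begin{theorem}\label{thm:main}
There are $\kappa\in(0,1)$, $h\in\R$, $\tau>0$, $s\in(0,\frac12)$ and $c>0$ such that the following holds for all sufficiently small $\eps>0$. Let
$$
\pi_1=(1-\eps)\delta_0+\frac\eps2\,(\delta_1+\delta_{1-\kappa}),\qquad
\pi_2=(1-\eps e^h)\delta_0+\eps e^h\delta_1,
$$
$$
t=\frac\tau\eps\log\frac1\eps,\qquad T=t\begin{pmatrix}1-s&s\\ s&1-s\end{pmatrix}.
$$
Then
\be
u(t,0)\le\limsup_{n\to\infty}F_n(T)\le\liminf_{n\to\infty}F_n(t)-c\,\eps .
\ee
In particular the free energy of the fully connected bipartite spin glass does not converge to the viscosity solution along any subsequence, and the conjecture (\ref{conj}) is false, already at $x=0$.
\end{theorem}

\begin{remark}
The same conclusion holds for spins with symmetric laws. Admissibility depends only on the distribution of $v^2$. At a given total activity of $v$ and $-v$, the cost $I$ is smallest when that activity is shared in proportion to $\nu_a$. So symmetrizing $\nu_1$ and $\nu_2$ does not change $\Gamma$, and gives a counterexample with values $\{0,\pm1,\pm(1-\kappa)\}$ and $\{0,\pm1\}$. In both examples the gap persists on an open interval of values of $t$, since $u$ and $F_n$ are uniformly Lipschitz in $t$.
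\end{remark}

\begin{remark}
As $s$ goes from $0$ to $1/2$, the matrix (\ref{two}) is the Guerra--Toninelli interpolation between two independent halves and the whole system. In our example the free energy per neuron at an intermediate point lies below both end points, by an amount that does not vanish with the size. So this interpolation is not monotone, even to leading order.
\end{remark}

\section{Conclusion and outlook}\label{outlook}

The sum rule of \cite{BGG}, enriched by a cascade, leads to a Hamilton--Jacobi equation. We have shown that the viscosity criterion does not always select the free energy of the fully connected network from that equation. For finitely supported spin laws it selects the infimum over hierarchical architectures. The two quantities can differ because modules allow coexisting phases to occupy different parts of the network while they interact weakly.

Our example uses neurons that can be silent, so their self-overlap is not constant. It says nothing against the conjecture for $\pm1$ spins in external fields, or for spherical spins. Its parameters are obtained by a continuity argument, and we have not estimated the size of the gap. It would be interesting to characterize the spin laws for which the fully connected network is always optimal, and to know whether the infimum in Theorem \ref{thm:hier} can require infinitely many levels of modules.

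\end{document}
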